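\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\Delta}}

\title{Antipodal completions of two-dimensional partial cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chepoi, Knauer, and Philibert proved that a partial cube of VC-dimension 2 can be completed to a complex of oriented matroids, and to an ample partial cube, of VC-dimension 2. We show that no bound on the VC-dimension survives if the completion has to be antipodal, i.e., closed under complementation. For every large $m$ we construct a two-dimensional partial cube in the $m$-cube all of whose antipodal completions have VC-dimension $\Omega(\log m/(\log\log m)^2)$. Covering it by antipodal partial cubes of VC-dimension $o(\log m/(\log\log m)^2)$ takes $m^{1-o(1)}$ of them, whereas $m+1$ oriented matroids of rank at most 3 cover any two-dimensional partial cube. For every $k\ge 2$ we also construct a two-dimensional partial cube of radius at most $k$ whose antipodal completions have VC-dimension greater than $k/2$, and whose completions to oriented matroids have rank at least $2k+1$. The last bound is exact. The bounds for antipodal partial cubes use only shortest paths and symmetry, and none of the axioms of oriented matroids.
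\end{abstract}

\tableofcontents

\section{Introduction}
A set family $\cS\subseteq 2^U$ with $|U|=m$ is a set of vertices of the hypercube $Q_m$. Its \emph{VC-dimension} is the largest size of a set $Y\subseteq U$ on which $\cS$ has all $2^{|Y|}$ traces \cite{VaCh}. One way to understand a family of small VC-dimension is to \emph{complete} it, that is, to enlarge it to a family with more structure while keeping the VC-dimension under control. Completions to maximum and ample families, and covers by few such families, were proposed as a route to the sample compression conjecture \cite{FlWa,MoWa}. For arbitrary families, an ample completion may require an exponential increase of the VC-dimension \cite{ChChHaMoYe}.

The situation is much better for \emph{two-dimensional partial cubes}, the isometric subgraphs of hypercubes of VC-dimension at most 2. Chepoi, Knauer, and Philibert \cite{ChKnPh} completed each of them to the tope graph of a complex of oriented matroids (COM), and then to an ample partial cube, without increasing the VC-dimension. They also showed that in these graphs the convex hull of an isometric cycle is the region graph of a pseudoline arrangement, and so a halfspace of an oriented matroid (OM) of rank at most 3. Conjectures of Lawrence \cite{La} and of Bandelt, Chepoi, and Knauer \cite{BaChKn} predict that ample partial cubes and COMs are convex subgraphs of OMs. It is therefore natural to ask whether the completion can be carried one step further, from a COM to an OM of bounded rank.

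The tope graphs of OMs are exactly the COMs that are \emph{antipodal}, meaning that each vertex has an opposite vertex \cite{KnMa}. General antipodal partial cubes, also known as acycloids \cite{FuHa,KnMa2}, form a much wider class, with no elimination axiom and no representation by pseudospheres. So a far weaker version of the question is: \emph{is every two-dimensional partial cube contained in an antipodal partial cube of bounded VC-dimension?}

In dimension one the answer is positive, since a family of VC-dimension 1 lies in a realizable OM of rank at most 3 \cite{AlHaWe}. The least rank of a realizable OM containing a family is its \emph{sign rank}. It is unbounded for VC-dimension 2 \cite{AlHaWe}, and Alon, Moran, and Yehudayoff \cite{AlMoYe} constructed two-dimensional maximum partial cubes of sign rank $\Omega(\sqrt m/\log m)$. Their lower bounds rest on counting sign patterns of real polynomials and on Forster's spectral method \cite{Fo}, and both need real coordinates. The analogue of sign rank for arbitrary OMs was defined in \cite{Li}; see also \cite{Zh}. The topological lower bounds on sign rank given by the $\mathbb{Z}_2$-index and by list replicability do not help here, since they are bounded on ample families of bounded VC-dimension \cite{BlHaHaLaTr}. To our knowledge, no unbounded lower bound for antipodal completions of two-dimensional partial cubes was known.

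In this paper, we answer the question in the negative. For all large $m$ we construct a two-dimensional partial cube in $Q_m$ whose antipodal completions have VC-dimension $\Omega(\log m/(\log\log m)^2)$. For VC-dimensions of smaller order, even a cover needs $m^{1-o(1)}$ antipodal partial cubes, which nearly matches the cover given by the hyperplanes of \cite{ChKnPh} (Theorem~\ref{thm:cover} and Proposition~\ref{prop:cover}). In terms of the radius $k$, we show that the worst case is $\Theta(k)$ for antipodal completions and exactly $2k+1$ for OMs (Theorem~\ref{thm:radius}). Thus, for OMs, two-dimensional partial cubes of radius $k$ can be as hard to complete as a whole Hamming ball of radius $k$. Finally, it is suggested in \cite{ChKnPh} that some results on convex hulls of isometric cycles might extend to higher dimensions. We show that already in VC-dimension 4 such hulls need not lie in a halfspace of any antipodal partial cube of bounded VC-dimension (Corollary~\ref{cor:balls}).

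Our examples use the interval construction of \cite{AlMoYe}. The main tool, Theorem~\ref{thm:sampler}, is close in spirit to the existence of large homogeneous pairs in semialgebraic relations \cite{AlPaPiRaSh}. Its proof rests on a simple observation: a shortest path from a vertex to the antipode of a nearby vertex changes almost all coordinates, but keeps those in which the two nearby vertices differ. The idea of inserting points into different gaps of a homogeneous sequence, used in Section~\ref{sec:radius}, comes from the notion of distality in model theory \cite{Si}.

\section{Preliminaries}

\subsection{Partial cubes and completions}
Let $U=\{1,\ldots,m\}$. The vertices of $Q_m$ are the subsets of $U$, and we write $X(e)=1$ if $e\in X$ and $X(e)=0$ otherwise. All logarithms are to base 2. A \emph{partial cube of $Q_m$} is an isometric subgraph of $Q_m$, which we identify with its vertex set. A shortest path from $X$ to $Y$ in a partial cube changes each element of $X\sd Y$ once, and changes no other element. The edges that change a given element $e$ form a \emph{$\Theta$-class}. Removing them leaves two \emph{halfspaces}. Contracting them, i.e., forgetting $e$, gives again a partial cube. A \emph{pc-minor} is a convex subgraph of an iterated contraction. We refer to \cite[Section 2]{ChKnPh} for these notions.

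A partial cube is \emph{antipodal} if, together with each vertex, it contains the opposite vertex of the smallest subcube containing it. It is \emph{affine} if it is a halfspace of an antipodal partial cube. We call a partial cube of $Q_m$ \emph{symmetric} if it is closed under $X\mapsto U\setminus X$. A \emph{completion} of $G$ is a partial cube of $Q_m$ containing $G$. If all elements of $U$ vary on $G$, as in all our examples, then its antipodal completions are symmetric.

Allowing new coordinates would change nothing. Indeed, suppose that $G$ is an isometric subgraph or a pc-minor of an antipodal partial cube $H$. Contracting the $\Theta$-classes of $H$ that do not correspond to classes of $G$ gives an antipodal completion of $G$, and does not increase the VC-dimension.

We use two standard bounds on a family of VC-dimension at most $d\ge 1$. By the Sauer--Shelah lemma, it has at most $\binom{n}{\le d}\le (en/d)^d$ traces on any $n\ge d$ elements. By Haussler's packing lemma \cite{Hau}, if its members have pairwise distances at least $\eps m$, where $0<\eps\le 1$, then it has at most $e(d+1)(2e/\eps)^d$ members.

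\begin{lemma}\label{lem:symmetric}
An antipodal or affine partial cube $H$ of $Q_m$ of VC-dimension at most $d$ has a symmetric completion of VC-dimension at most $2d+3$.
\end{lemma}

\begin{proof}
Let $Y$ be the set of elements that vary on $H$. Let $H_0$ consist of the traces of $H$ on $Y$ and their complements in $Y$. Then $H_0$ is a partial cube. This is clear if $H$ is antipodal. Suppose that $H$ is a halfspace of an antipodal partial cube $H'$, defined by a $\Theta$-class $E$. Any other $\Theta$-class of $H'$ has an edge in $H$, since otherwise, by antipodality, it would have the same halfspaces as $E$. Hence $H_0$ is obtained from $H'$ by contracting $E$.

On any $2d+2$ elements, $H_0$ has at most $2\binom{2d+2}{\le d}<2^{2d+2}$ traces, so its VC-dimension is at most $2d+1$. All vertices of $H$ have the same trace on $U\setminus Y$. Let $C$ consist of a shortest path from this trace to its complement in $U\setminus Y$, together with the complements of the vertices of the path. Then $C$ is a vertex, an edge, or an isometric cycle, and the Cartesian product of $H_0$ and $C$ is the required completion.
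\end{proof}

\subsection{Oriented matroids}
We identify an OM with its tope graph. This is an antipodal partial cube whose VC-dimension equals the rank. We need the following facts from \cite{BjLVStWhZi}, and only for the statements that mention OMs.
\begin{itemize}
\item[(O1)] The topes of an OM are among the topes of some uniform OM of the same rank on the same ground set (\cite[Section 7.7]{BjLVStWhZi}; see also \cite{ChKnPh2}).
\item[(O2)] A uniform OM of rank $r\ge2$ is given, up to a global sign, by its chirotope $\chi$, an alternating map from $r$-tuples of distinct elements to $\{\pm1\}$. If $Y$ is an $(r-2)$-tuple and $a,c,b,d$ are four further elements, then the three numbers
\[\chi(Y,a,c)\chi(Y,b,d),\qquad -\chi(Y,a,b)\chi(Y,c,d),\qquad \chi(Y,a,d)\chi(Y,c,b)\]
are not all equal.
\item[(O3)] The \emph{alternating} OM of rank $r$ has $\chi=+1$ on all increasing tuples. Its topes are the sets $X$ for which the word $X(1)\cdots X(m)$ changes value at most $r-1$ times.
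\end{itemize}

\subsection{Partial cubes of linear families}
A family $\cA\subseteq 2^U$ is \emph{linear} if its members, called \emph{lines}, have at least two elements and any two lines share at most one element. For $x<y$, let $J(x,y):=A\cap[x,y]$ if some line $A$ contains $x$ and $y$, and let $J(x,y):=\{x,y\}$ otherwise. Let $G(\cA)$ consist of $\varnothing$, all singletons, and all sets $J(x,y)$. For projective planes, the next lemma is part of \cite[Theorem 8]{AlMoYe}.

\begin{lemma}\label{lem:linear}
If $\cA$ is linear, then $G(\cA)$ is a maximum two-dimensional partial cube containing $\cA$.
\end{lemma}

\begin{proof}
Let $x<y<z$. If these elements lie on a common line, then each member of $G(\cA)$ containing $x$ and $z$ contains $y$. Otherwise no member contains all three. So the VC-dimension is at most 2. The set $J(x,y)$ has minimum $x$ and maximum $y$, whence $|G(\cA)|=\binom{m}{\le 2}$. Thus $G(\cA)$ is a maximum family. Maximum families are ample, and ample families are partial cubes \cite{BaChDrKo,La}. Finally, $A=J(\min A,\max A)$ for every line $A$.
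\end{proof}

\section{Upper bounds}
In this section we give three simple constructions, against which the lower bounds are to be compared. The first one goes back to \cite{AlFrRo}.

\begin{proposition}\label{prop:radius}
A partial cube of radius at most $k$ has a completion to an OM of rank at most $2k+1$.
\end{proposition}

\begin{proof}
We may assume that $\varnothing$ is a center, so that every vertex has at most $k$ elements. The word of such a set changes value at most $2k$ times. By (O3), we can take the alternating OM of rank $\min\{2k+1,m\}$.
\end{proof}

\begin{proposition}\label{prop:cover}
The vertices of a two-dimensional partial cube $G$ of $Q_m$ can be covered by $m+1$ OMs of rank at most $3$.
\end{proposition}

\begin{proof}
We may assume that $\varnothing\in G$. For $e\in U$, let $G_e:=\{X\in G: e\in X,\ X\setminus\{e\}\in G\}$. The families $G_e$ and $\{\varnothing\}$ cover $G$. Each $G_e$ is a copy of a hyperplane of $G$, so it has VC-dimension at most 1 \cite[Section 3.1]{ChKnPh}. Such a family has sign rank at most 3 (\cite{AlHaWe}, \cite[Theorem 2]{AlMoYe}). After perturbing the representing vectors into general position, we obtain an OM of rank at most 3 containing it.
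\end{proof}

A \emph{$d$-ball} is a partial cube of VC-dimension at most $d$ that is the convex hull of an isometric antipodal subgraph \cite[Section 9]{ChKnPh}.

\begin{proposition}\label{prop:balls}
For $m\ge 2$, every partial cube $G$ of $Q_m$ of VC-dimension at most $d$ has a completion to a $(d+2)$-ball which is the convex hull of an isometric cycle.
\end{proposition}

\begin{proof}
Assume that $\varnothing\in G$, and let $G':=\{X\cup[1,p]: X\in G,\ 0\le p\le m\}$. Consider $X\cup[1,p]$ and $Y\cup[1,q]$ with $p\le q$. First increase $p$ to $q$, and then follow a shortest $(X,Y)$-path of $G$ on the elements larger than $q$. No element changes twice, so $G'$ is a partial cube. If $G'$ shatters a set with minimum $e$, then the traces avoiding $e$ come from members with $p<e$, so $G$ shatters the rest of this set. Thus $G'$ has VC-dimension at most $d+1$.

The same argument, applied to complements, shows that $G'':=\{X\setminus[1,p]: X\in G',\ 0\le p\le m\}$ is a partial cube of VC-dimension at most $d+2$. It contains $G$ and the isometric cycle formed by the sets $[1,p]$ and $[p+1,m]$. This cycle passes through $\varnothing$ and $U$, so its convex hull is $G''$.
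\end{proof}

\section{Samplers in antipodal partial cubes}
For $S\subseteq U$ and a nonempty set $A\subseteq U$, let $\mu(S):=|S|/m$ and $\mu_A(S):=|A\cap S|/|A|$. We say that $A$ is \emph{$\eps$-biased} for $S$ if $|\mu_A(S)-\mu(S)|>\eps$. A family $\cA$ of nonempty sets is an \emph{$(\eps,s)$-sampler} if $\mu(A)\le\eps$ for all $A\in\cA$ and, for every $S\subseteq U$, at most $s$ members of $\cA$ are $\eps$-biased for $S$. The aim of this section is to show that symmetric partial cubes of small VC-dimension contain no large samplers.

\begin{theorem}\label{thm:sampler}
Let $d\ge1$, $K:=16d$, and $\eps:=K^{-9}$. If a symmetric partial cube $H$ of VC-dimension at most $d$ contains an $(\eps,s)$-sampler $\cA$, then $|\cA|\le s\cdot 2^{65K\log^2K}$.
\end{theorem}

The members of $\cA$ are close to $\varnothing$, and each deviates from $\varnothing$ along a single member of $\cA$. We will construct vertices that are close to a common center and deviate from it, on each of $K$ disjoint regions, along a separately chosen member of $\cA$. This will be too much freedom for VC-dimension $d$.

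\subsection{Regular families}
A nonempty family $\cT\subseteq\cA^n$ is \emph{regular} with \emph{degrees} $D_1,\ldots,D_n$ if, for each $i$, every prefix of length $i-1$ of a member of $\cT$ extends to exactly $D_i$ prefixes of length $i$. The next lemma is a form of dyadic pigeonholing.

\begin{lemma}\label{lem:regular}
Let $\cT$ be regular with degrees $D_1,\ldots,D_n$, and let $\cS\subseteq\cT$ satisfy $|\cS|\ge2^{-c}|\cT|$. Then $\cS$ contains a regular family with degrees $D'_i\le D_i$ such that $\sum_i\log(D_i/D'_i)\le 2c+5n$.
\end{lemma}

\begin{proof}
We use induction on $n$. The hypothesis forces $c\ge0$, which settles the case $n=0$. Let $\cT^\circ$ be the regular family of prefixes of length $n-1$. For $j\ge0$, let $P_j$ be the set of those prefixes whose number of extensions in $\cS$ lies in $(2^{-j-1}D_n,2^{-j}D_n]$. Since $\sum_{j\ge0}\frac14(\frac34)^j=1$, for some $j$ at least $\frac14(\frac34)^j|\cS|$ members of $\cS$ have their prefix in $P_j$. Then
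\[|P_j|\ge \tfrac14\left(\tfrac32\right)^j2^{-c}\,|\cT^\circ|\ge 2^{-(c+2-j/2)}|\cT^\circ|.\]
By induction, $P_j$ contains a regular family for which the sum of logarithms is at most $2c+4-j+5(n-1)$. Give each of its members exactly $\lceil 2^{-j-1}D_n\rceil$ extensions in $\cS$. This adds at most $j+1$ to the sum.
\end{proof}

\subsection{Configurations}
For the rest of this section, set
\[\tau:=\frac1{16K^3}\qquad\text{and}\qquad B:=64K\log^2K,\]
and suppose that Theorem~\ref{thm:sampler} fails. Then $|\cA|>2^Bs/\eps$. In particular, $\cA$ is nonempty, so $1/m\le\eps$. We write ``biased'' for ``$\eps$-biased''.

A \emph{configuration of age $t$} consists of a \emph{center} $Z\subseteq U$, pairwise disjoint \emph{regions} $R_1,\ldots,R_n\subseteq U$, a regular family $\cT\subseteq\cA^n$, and a vertex $v(a)\in H$ for each $a=(A_1,\ldots,A_n)\in\cT$, such that the sets $S(a):=v(a)\sd Z$ satisfy:
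\begin{itemize}
\item[(C1)] $\mu(S(a))\le\eps$;
\item[(C2)] $\mu_{A_i}(R_i\setminus S(a))\le 2t\eps$ for $i=1,\ldots,n$.
\end{itemize}
The \emph{cost} of $R_i$ is $b_i:=\log(|\cA|/D_i)\ge 0$, where $D_i$ is the $i$th degree of $\cT$. The configuration is \emph{proper} if $\mu(R_i)\ge\tau$ and $b_i\le B$ for all $i$. In this case $D_i\ge s/\eps$. Consequently, for a uniformly random $a\in\cT$ and any fixed $S\subseteq U$,
\begin{equation}\label{eq:bias}
\Pr[A_i\text{ is biased for }S\mid A_1,\ldots,A_{i-1}]\le\eps.
\end{equation}

Any region $R_i$ can be \emph{discarded}: keep only one extension of each prefix of length $i-1$, and then forget the $i$th entry. The result is a configuration of the same age in which the other regions have the same costs as before.

The following lemma is the only place in this section where the symmetry of $H$ is used.

\begin{lemma}\label{lem:split}
Consider a proper configuration of age $t$ with regions $R_1,\ldots,R_n$, where $1\le n<K$, and let $R_h$ be a largest region. Then there exist $F\subseteq U$ and a configuration of age $t+1$ with the $2n$ regions
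\[R_1\setminus F,\ \ldots,\ R_n\setminus F,\ R_1\cap F,\ \ldots,\ R_n\cap F\]
such that:
\begin{itemize}
\item[(i)] both $R_h\setminus F$ and $R_h\cap F$ have measure at least $\mu(R_h)/4$;
\item[(ii)] each new region costs at least as much as the region containing it, and the $2n$ increases in cost add up to at most $4K\log K$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cN$ be a maximal set of vertices of $H$ with pairwise distances greater than $\eps m$. Every vertex of $H$ is within distance $\eps m$ of $\cN$. By Haussler's lemma, $\log|\cN|\le 6d+9d\log K$.

Call a pair $(a,a')\in\cT\times\cT$ \emph{good} if no entry of $a$ is biased for $S(a')$ and no entry of $a'$ is biased for $S(a)$. By \eqref{eq:bias}, the proportion of good pairs is at least $1-2n\eps\ge1/2$.

Fix a good pair, and write $S:=S(a)$ and $S':=S(a')$. Since $H$ is symmetric, it contains a shortest path from $v(a)$ to $U\setminus v(a')$. As $w$ runs along this path, the set $X:=w\sd Z$ runs along a shortest path of $Q_m$ from $S$ to $U\setminus S'$. Therefore, at all times,
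\begin{equation}\label{eq:frozen}
S\setminus S'\subseteq X\qquad\text{and}\qquad S'\setminus S\subseteq U\setminus X.
\end{equation}
The number $\mu(X\cap R_h)$ starts at most at $\eps$, ends at least at $\mu(R_h)-\eps$, and changes by at most $1/m\le\eps$ in each step. So we can choose a vertex $w=w(a,a')$ of the path for which $|\mu(X\cap R_h)-\mu(R_h)/2|\le\eps$. Assign to $(a,a')$ a vertex of $\cN$ within distance $\eps m$ of $w$.

Let $Z'\in\cN$ be the vertex assigned most often, and let $\cS$ be the set of good pairs to which it is assigned. Then $|\cS|\ge|\cT\times\cT|/(2|\cN|)$. The family $\cT\times\cT\subseteq\cA^{2n}$ is regular with degrees $D_1,\ldots,D_n,D_1,\ldots,D_n$. By Lemma~\ref{lem:regular}, $\cS$ contains a regular family $\cT'$ for which the increases in cost add up to at most
\[2\log(2|\cN|)+10K\le 174d+18d\log K\le 4K\log K.\]
The last inequality holds because $\log K\ge4$. This gives (ii).

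The new configuration has center $Z'$, family $\cT'$, and vertices $w(a,a')$, and we set $F:=Z'\sd Z$. For $(a,a')\in\cT'$ we have $w\sd Z'=X\sd F$, and this set has measure at most $\eps$. Thus (C1) holds. Moreover, $|\mu(F\cap R_h)-\mu(R_h)/2|\le2\eps\le\tau/4$, which gives (i).

It remains to check (C2). By \eqref{eq:frozen}, the set $X\sd F$ contains $(S\setminus S')\setminus F$ and $(S'\setminus S)\cap F$. Hence
\[(R_i\setminus F)\setminus(X\sd F)\subseteq(R_i\setminus S)\cup S'\qquad\text{and}\qquad
(R_i\cap F)\setminus(X\sd F)\subseteq(R_i\setminus S')\cup S.\]
Let $A_i$ and $A'_i$ be the $i$th entries of $a$ and $a'$. Since the pair is good, $\mu_{A_i}(S')\le2\eps$ and $\mu_{A'_i}(S)\le2\eps$. So the first set has $\mu_{A_i}$-measure at most $2(t+1)\eps$, and the second has $\mu_{A'_i}$-measure at most $2(t+1)\eps$.
\end{proof}

\begin{lemma}\label{lem:many}
There exists a proper configuration of age at most $2K^2$ with exactly $K$ regions.
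\end{lemma}

\begin{proof}
Start with $Z=\varnothing$, $R_1=U$, $\cT=\cA$, and $v(A)=A$. This is a proper configuration of age 0, and its only region has cost 0. Suppose that the current configuration has fewer than $K$ regions and that their total measure is at least $1/2$. Then apply Lemma~\ref{lem:split}, and discard all new regions that have measure less than $\tau$ or cost greater than $B$. Repeat this as long as possible, and let $T$ be the number of steps.

At age $t$, let $u_t:=\max_i\mu(R_i)$ and $\Phi_t:=\sum_i\mu(R_i)^2\le u_t$. For $t<T$ we have $u_t\ge1/(2K)$ and $\Phi_t\ge1/(4K)$. Also, by Lemma~\ref{lem:split}(i),
\[\Phi_{t+1}\le\Phi_t-\tfrac38u_t^2\le\Phi_t\left(1-\tfrac38u_t\right).\]
Since $\Phi_0=1$, we get $\sum_{j<t}u_j\le\frac83\ln(4K)$ for all $t<T$. Therefore $T$ is finite,
\begin{equation}\label{eq:sum}
\sum_{t<T}u_t\le\tfrac83\ln(4K)+1\le4\log K,
\end{equation}
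and $T\le8K\log K\le2K^2$.

The regions discarded for being small have total measure at most $T\cdot2K\tau\le1/4$. For the other discarded regions, consider $\Psi:=\sum_i\mu(R_i)b_i$. It is nonnegative and initially 0. By Lemma~\ref{lem:split}(ii), the splitting at age $t$ increases $\Psi$ by at most $u_t\cdot4K\log K$. By \eqref{eq:sum}, the total increase is at most $16K\log^2K=B/4$. Discarding a region $R$ of cost greater than $B$ decreases $\Psi$ by at least $B\mu(R)$. So these regions also have total measure at most $1/4$.

Consequently, the regions at age $T$ have total measure at least $1/2$. The process thus stopped because there are at least $K$ regions. Discard all but $K$ of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampler}}
We finish with the double sampling argument of \cite{VaCh}. Take the configuration of Lemma~\ref{lem:many}. For $\mathbf x,\mathbf y\in R_1\times\cdots\times R_K$, say that $(\mathbf x,\mathbf y)$ is \emph{separated} if there is a vertex $w\in H$ such that $w\sd Z$ contains all $x_i$ and no $y_i$.

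\begin{claim}\label{cl:separated}
A uniformly random pair $(\mathbf x,\mathbf y)$ is separated with probability at least $1/2$.
\end{claim}

\begin{proof}
Consider first a different experiment. Choose $a\in\cT$ uniformly. Then, independently for each $i$, choose $x_i$ uniformly in $A_i\cap R_i$, or in $R_i$ if this intersection is empty. Choose $\mathbf y$ uniformly and independently of all this.

If $A_i$ is not biased for $R_i$, then $\mu_{A_i}(R_i)\ge\tau/2$. So \eqref{eq:bias} and (C2) give $\Pr[x_i\notin S(a)]\le\eps+8K^2\eps/\tau$. By (C1), $\Pr[y_i\in S(a)]\le\eps/\tau$. Hence $v(a)$ separates $(\mathbf x,\mathbf y)$ except with probability at most $10K^3\eps/\tau=160K^{-3}<1/4$.

Now fix $P\subseteq R_i$, and condition on $A_1,\ldots,A_{i-1}$ and $x_1,\ldots,x_{i-1}$. By \eqref{eq:bias}, with probability at least $1-2\eps$ the set $A_i$ is biased neither for $P$ nor for $R_i$. So the conditional probability of $x_i\in P$ is at least
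\[(1-2\eps)\,\frac{\mu(P)-\eps}{\mu(R_i)+\eps}\ \ge\ \frac{\mu(P)}{\mu(R_i)}-\frac{4\eps}{\tau}.\]
Thus, given $x_1,\ldots,x_{i-1}$, the distribution of $x_i$ is within total variation distance $4\eps/\tau$ of the uniform distribution on $R_i$. It follows that $(\mathbf x,\mathbf y)$ is within total variation distance $4K\eps/\tau<1/4$ of a uniformly random pair.
\end{proof}

On the other hand, choose $(\mathbf x,\mathbf y)$ uniformly and condition on the $K$ unordered pairs $\{x_i,y_i\}$. If $x_i=y_i$ for some $i$, then $(\mathbf x,\mathbf y)$ is not separated. Otherwise we have $2K$ distinct elements, and the $2^K$ ways of ordering the pairs are equally likely. Different separated orderings give different traces of the family $\{w\sd Z: w\in H\}$ on these elements. This family has VC-dimension at most $d$. Hence the probability of being separated is at most
\[2^{-K}\binom{2K}{\le d}\le\left(\frac{32e}{2^{16}}\right)^d<\frac12.\]
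This contradicts Claim~\ref{cl:separated}, and Theorem~\ref{thm:sampler} follows.\qed

\section{Lower bounds in the isometric dimension}
In this section we apply Theorem~\ref{thm:sampler} to linear families and obtain our first main result.

\begin{theorem}\label{thm:cover}
There is a constant $C$ with the following property. For every sufficiently large $m$ there exists a maximum two-dimensional partial cube $G_m$ of $Q_m$ such that, for every $d\ge2$, at least
\[\frac{m}{(\log m)^{77}\,2^{Cd\log^2d}}\]
antipodal or affine partial cubes of $Q_m$ of VC-dimension at most $d$ are needed to cover the vertices of $G_m$. In particular, every antipodal or affine completion of $G_m$ has VC-dimension $\Omega(\log m/(\log\log m)^2)$.
\end{theorem}

\begin{proof}
Let $\eps_0:=(\log m)^{-9}$.

\begin{claim}\label{cl:random}
For large $m$ there is a linear $(\eps_0,m)$-sampler $\cA$ with $|\cA|\ge m^2/(\log m)^{77}$.
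\end{claim}

\begin{proof}
Let $k:=\lceil(\log m)^{19}\rceil\le\eps_0m$ and $N:=\lfloor m^2/k^4\rfloor$. Choose $N$ subsets of $U$ of size $k$ uniformly and independently. By Hoeffding's inequality for sampling without replacement \cite{Ho}, each of them is $\eps_0$-biased for a fixed $S$ with probability at most $2\exp(-2\eps_0^2k)\le m^{-2}$. So the probability that for some $S$ at least $m$ of them are $\eps_0$-biased is at most $2^m\binom Nm m^{-2m}\le2^m/m!=o(1)$.

Two of the sets share two elements with probability at most $\binom k2(k/m)^2$. The expected number of such pairs is thus at most $N/4$, and with probability at least $1/2$ there are at most $N/2$ of them. Fix an outcome with both properties and delete one set from each such pair. At least $N/2\ge m^2/(\log m)^{77}$ sets remain.
\end{proof}

Let $G_m:=G(\cA)$, which is maximum and two-dimensional by Lemma~\ref{lem:linear}. Let $K:=16(2d+3)$, and choose $C$ so that $65K\log^2K\le Cd\log^2d$ for all $d\ge2$. If $K>\log m$, then the claimed bound is less than 1. Otherwise $K^{-9}\ge\eps_0$, so every subfamily of $\cA$ is a $(K^{-9},m)$-sampler. By Lemma~\ref{lem:symmetric} and Theorem~\ref{thm:sampler}, each member of the cover contains at most $m\,2^{Cd\log^2d}$ lines of $\cA$. All lines are vertices of $G_m$, and the bound follows.

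A completion is a cover with one member. Its VC-dimension $d$ therefore satisfies $Cd\log^2d\ge(1-o(1))\log m$, which gives the last assertion.
\end{proof}

For $d=o(\log m/(\log\log m)^2)$ the bound of Theorem~\ref{thm:cover} is $m^{1-o(1)}$. So in this whole range the cover of Proposition~\ref{prop:cover}, which uses only rank 3, is nearly optimal.

\begin{example}
The bound on completions also holds for an explicit graph. Let $\cA$ be the set of the $q(q+1)$ lines of an affine plane of order $q$, so that $m=q^2$. Two distinct random points of a random line $A$ form a uniformly random pair of distinct points. Hence $\mu_A(S)$ has mean $\mu(S)$ and variance at most $1/(4q)$. By Chebyshev's inequality, $\cA$ is an $(\eps,(q+1)/(4\eps^2))$-sampler for every $\eps\ge1/q$. If $G(\cA)$ has an antipodal completion of VC-dimension $d$ and $K=16d$, then Theorem~\ref{thm:sampler} shows that $K^9>q$ or $4qK^{-18}\le2^{65K\log^2K}$. In both cases $d=\Omega(\log m/(\log\log m)^2)$.
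\end{example}

A two-dimensional partial cube that is the convex hull of an isometric cycle is a halfspace of an OM of rank at most 3 \cite[Section 5.1]{ChKnPh}. Applying Proposition~\ref{prop:balls} to $G_m$, we see that in dimension 4 even a weak form of this statement fails.

\begin{corollary}\label{cor:balls}
For every sufficiently large $m$ there is a $4$-ball in $Q_m$, which is the convex hull of an isometric cycle, all of whose antipodal or affine completions have VC-dimension $\Omega(\log m/(\log\log m)^2)$.
\end{corollary}

\section{Lower bounds in the radius}\label{sec:radius}
Our second main result shows that Proposition~\ref{prop:radius} cannot be improved for two-dimensional partial cubes. If arbitrary antipodal completions are allowed, it can be improved by at most a constant factor.

\begin{theorem}\label{thm:radius}
For every $k\ge2$ there exists a maximum two-dimensional partial cube $G$ of radius at most $k$ such that:
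\begin{itemize}
\item[(i)] every antipodal completion of $G$ has VC-dimension greater than $k/2$;
\item[(ii)] every completion of $G$ to an OM has rank at least $2k+1$.
\end{itemize}
\end{theorem}

\subsection{Homogeneous linear families}
Fix $k\ge2$. A \emph{system} is a finite linearly ordered set of \emph{points} together with a linear family of lines of size $k$. A point is \emph{isolated} if it lies on no line. A set $V$ of points is a \emph{subsystem} if every line is contained in $V$ or meets $V$ in at most one point. It inherits the order and the lines that it contains. A subsystem of a subsystem is a subsystem. Isomorphisms preserve the order and the lines, and a \emph{copy} of $F$ is a subsystem isomorphic to $F$. We use the following theorem of Bhat, Ne\v set\v ril, R\"odl, and Reiher, in whose terminology our subsystems are the strongly induced subsystems of ordered Steiner $(k,2)$-systems.

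\begin{theorem}\cite{BhNeRoRe}\label{thm:ramsey}
For any systems $F,F^*$ and any integer $c\ge1$, there exists a system $\Sigma$ such that for every $c$-coloring of the copies of $F$ in $\Sigma$, some copy of $F^*$ in $\Sigma$ has all its copies of $F$ of the same color.
\end{theorem}

Let $N:=5k^2$. Let $F^*$ be a disjoint union of all systems, up to isomorphism, that have at most $N$ points and at most two lines, these lines being disjoint. Apply Theorem~\ref{thm:ramsey} once for each system with at most $N$ points. We obtain a system $\Sigma$ with the following property:
\begin{itemize}
\item[(R)] if the subsystems of $\Sigma$ with at most $N$ points are colored with $2^{2^N}$ colors, then there is a copy of $F^*$ in which isomorphic subsystems with at most $N$ points have the same color.
\end{itemize}
Identify the points of $\Sigma$, in order, with $1,\ldots,m$. Let $\cA$ be its family of lines and let $G:=G(\cA)$. All vertices of $G$ have at most $k$ elements, so its radius is at most $k$. We show that $G$ satisfies Theorem~\ref{thm:radius}.

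\subsection{Antipodal completions}
Let $H$ be an antipodal completion of $G$. Color each subsystem with at most $N$ points by the set of traces of $H$ on it, written as binary words. We work inside a copy of $F^*$ given by (R). A vertex $X$ \emph{alternates} on points $p_1<\cdots<p_\ell$ if $X(p_j)\ne X(p_{j+1})$ for all $j<\ell$.

Consider a line $A$ and points $p_1<\cdots<p_\ell$ such that $A\cup\{p_1,\ldots,p_\ell\}$ is a subsystem whose only line is $A$. The set of \emph{marks} of $(A;p_1,\ldots,p_\ell)$ is $T:=\{i: p_i\in A\}$. We call $(A;p_1,\ldots,p_\ell)$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $\ell\le2k+1$ and $\ell-|T|\ge k+1$;
\item[(A2)] $T$ contains no two consecutive integers;
\item[(A3)] some vertex of $H$ alternates on $p_1,\ldots,p_\ell$.
\end{itemize}
By (R), admissibility is preserved by isomorphisms of subsystems.

Admissible sequences exist. Take a line $A$ with one isolated point in each of its $k+1$ gaps, including the two outer ones. The vertex $A$ alternates on these $2k+1$ points, and there are $k$ marks.

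\begin{lemma}\label{lem:nomarks}
There exists an admissible sequence without marks.
\end{lemma}

\begin{proof}
Choose an admissible $(A;p_1,\ldots,p_\ell)$ with $|T|$ minimum, and suppose that $T\ne\varnothing$. Then $1,\ell\notin T$, since a marked first or last term could be deleted. The next claim applies equally to any isomorphic sequence.

\begin{claim}\label{cl:gap}
Let $X\in H$ alternate on $p_1,\ldots,p_\ell$ and let $i\in T$. Let $z\notin A$ be a point with $p_{i-1}<z<p_{i+1}$ such that $A\cup\{p_1,\ldots,p_\ell,z\}$ is a subsystem whose only line is $A$. Then $X(z)\ne X(p_i)$.
\end{claim}

\begin{proof}
Otherwise, replacing $p_i$ by $z$ gives an admissible sequence with fewer marks.
\end{proof}

We extend the system $A\cup\{p_1,\ldots,p_\ell\}$ by a shifted copy $(A';y_1,\ldots,y_\ell)$ of our sequence. For each $i\in T$, add three new points $y_{i-1},q_i,y_i$ such that
\[p_{i-1}<y_{i-1}<p_i<q_i<y_i<p_{i+1}.\]
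For each $j<\ell$ with $j,j+1\notin T$, set $y_j:=p_{j+1}$. Add a new point $y_\ell>p_\ell$. By (A2), each $y_j$ is defined exactly once, and $y_1<\cdots<y_\ell$. Let the line $A'$ consist of the points $y_i$, $i\in T$, and of $k-|T|$ further new points, placed so that $(A';y_1,\ldots,y_\ell)$ is isomorphic to $(A;p_1,\ldots,p_\ell)$.

The resulting system has two disjoint lines and at most $7k+2\le N$ points. So we may assume that it is a subsystem of our copy of $F^*$. Any subset of it that contains one of the two lines and at most one point of the other is a subsystem with a single line.

Both sequences are admissible. Let $X\in H$ alternate on $p_1,\ldots,p_\ell$, and set $s_j:=X(p_j)$. Let $Y\in H$ alternate on $y_1,\ldots,y_\ell$. Since $H$ is symmetric, we can replace $Y$ by its complement if necessary, so that $Y(y_j)=s_{j+1}$ for all $j<\ell$. Let $i\in T$. Apply Claim~\ref{cl:gap} to $X$ with $z=q_i$ and $z=y_i$, and to $Y$ with $z=p_i$ and $z=q_i$. This gives
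\[X(p_i)=Y(p_i)=s_i,\qquad X(y_i)=Y(y_i)=s_{i+1},\qquad X(q_i)=s_{i+1},\qquad Y(q_i)=s_i.\]
Moreover, if $j\ge2$ and $j-1,j\notin T$, then $p_j=y_{j-1}$ and $X(p_j)=Y(p_j)=s_j$.

Follow a shortest path of $H$ from $X$ to $Y$. It changes all the points $q_i$, one at a time. Let $q_h$ be the first of them to change, and let $W$ be the vertex reached at that moment. Define $p'_2<\cdots<p'_\ell$ by
\[p'_h:=q_h,\qquad p'_{h+1}:=y_h,\qquad p'_{i+1}:=q_i\ \text{ for }i\in T\setminus\{h\},\qquad p'_j:=p_j\ \text{ for all other }j.\]
The vertex $W$ agrees with $X$ and $Y$ wherever these two agree. It agrees with $Y$ on $q_h$ and with $X$ on the other $q_i$. Hence $W(p'_j)=s_j$ for $j=2,\ldots,\ell$. The only point of $A'$ in the new sequence is $y_h$, and its points on $A$ are the $p_i$ with $i\in T\setminus\{h\}$. So $(A;p'_2,\ldots,p'_\ell)$ has $\ell-1$ terms and $|T|-1$ marks, and it is admissible. This contradicts the minimality of $|T|$.
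\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}(i)]
By Lemma~\ref{lem:nomarks} and the symmetry of $H$, there is a subsystem $P$ without lines, with at least $k+1$ points, on which both alternating words occur as traces of $H$. Let $n:=\lfloor k/2\rfloor+1$. Every binary word of length $n$ is a subsequence of an alternating word of length $2n-1\le k+1$. It is therefore a trace of $H$ on some $n$-subset of $P$. All $n$-subsets of $P$ are isomorphic subsystems, so they have the same traces. Hence they are shattered by $H$.
\end{proof}

\subsection{Oriented matroids}
For OMs, property (O2) gives the exact bound directly.

\begin{proof}[Proof of Theorem~\ref{thm:radius}(ii)]
Suppose that $G$ is contained in an OM of rank $r$, where $2\le r\le2k$. By (O1), we may assume that this OM is uniform. For an $r$-set $V$, let $[V]$ be the value of its chirotope $\chi$ on the increasing enumeration of $V$. Color each subsystem $V$ of size $r$ by $[V]$, color the other subsystems arbitrarily, and apply (R). In the resulting copy of $F^*$, take a line $A$ and a set $I$ of isolated points with $2k$ points in each of the $k+1$ gaps of $A$. The $r$-subsets of $A\cup I$ with at most one point of $A$ are isomorphic subsystems. Replacing $\chi$ by $-\chi$ if necessary, we have $[V]=+1$ for all of them.

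We show by induction on $|V\cap A|$ that $[V]=+1$ for all $r$-subsets $V$ of $A\cup I$. Let $V=Y\cup\{a,b\}$, where $a<b$ are points of $A$. Since $|Y|<2k$, there are $c,d\in I\setminus Y$ with $a<c<b<d$. List $Y$ in increasing order. For $u<v$ outside $Y$, write $[uv]:=[Y\cup\{u,v\}]$. Then $\chi(Y,u,v)=\eta_u\eta_v[uv]$, where $\eta_u:=(-1)^{|\{y\in Y:\,y>u\}|}$. So, by (O2), the numbers
\[[ac][bd],\qquad-[ab][cd],\qquad[ad][cb]\]
are not all equal. By induction, all brackets other than $[ab]$ equal $+1$. Hence $[ab]=+1$.

Thus the restriction of the OM to $A\cup I$ is the alternating OM of rank $r$. The trace of the tope $A$ on $A\cup I$ changes value $2k>r-1$ times, contrary to (O3).
\end{proof}

\section{Final remarks}
The completions of \cite{ChKnPh} to COMs and to ample partial cubes cost nothing in VC-dimension, and by Proposition~\ref{prop:balls} a completion to a ball costs at most 2. Our results show that an antipodal completion has unbounded cost, and that dimension 2 is the first in which this happens. In particular, if a two-dimensional ample partial cube is a convex subgraph of an OM, as in the conjectures of \cite{La,BaChKn}, then the rank of this OM cannot in general be bounded by a constant.

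The dependence on $m$ is not settled. The graphs $G_m$ of Theorem~\ref{thm:cover} have radius $O((\log m)^{19})$, so by Proposition~\ref{prop:radius} they have antipodal completions of polylogarithmic VC-dimension. We do not know whether other two-dimensional partial cubes require VC-dimension $m^{\Omega(1)}$, as they do for realizable completions \cite{AlMoYe}. Two further questions remain. \emph{Can the bound $k/2$ in Theorem~\ref{thm:radius}(i) be raised to $2k$? Does every $3$-ball have an antipodal completion of bounded VC-dimension?}

\end{document}
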